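# WHEN THE CONSTRAINT VIOLATION STABILIZES AN INTERIOR-POINT NEWTON STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point ℓ₂-penalty method of Chen and Goldfarb regularizes its Newton system by the constraint violation divided by the penalty parameter. Its fast local convergence is known under linear independence of the active constraint gradients. We determine what can replace this assumption. Suppose that second derivatives are Lipschitz, that the KKT point is strictly complementary and noncritical, and that the starting point is nearby and well centered in a sense involving the penalty parameter. We prove that full steps converge superlinearly if the equalities satisfy an error bound, and also if the linearized constraints have no interior direction. Thus the loss of an interior can repair the method. A converse holds for analytic equalities. For problems with only equalities, the error bound is necessary and sufficient for local stability, and convergence is then Q-quadratic. A constant in the centering condition is shown to be sharp by a linear program on which fast convergence requires the penalty parameter to stay below the exactness threshold.

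**Key words.** interior-point method, ℓ₂-penalty method, degenerate constraints, error bound, critical multiplier, superlinear convergence

## 1. Introduction.

Consider the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad c_i(x)\ge 0,\ i\in\mathcal I=\{1,\dots,m\},\qquad g(x)=0,$$

where $x\in\Re^n$ and $g$ is vector valued. Write $z=(x,u,v)$, $C(x)=\operatorname{diag}(c(x))$ and

$$\mathcal L(z)=f(x)-c(x)^\top u+g(x)^\top v,\qquad \mathcal R_\mu(z)=\big(\nabla_x\mathcal L(z),\ C(x)u-\mu\mathbf 1,\ g(x)\big).$$

Chen and Goldfarb [2] solve (P) by reducing the merit function

$$\Phi_{\mu,r}(x)=f(x)-\mu\sum_{i\in\mathcal I}\ln c_i(x)+r\|g(x)\|$$

for decreasing values of $\mu$, where $\|\cdot\|$ is the Euclidean norm. In [3] they obtain fast local convergence from the following step, their system (2.3). Given $z$ and a new barrier parameter $\mu^+$, put $\mathcal H=\nabla^2_{xx}\mathcal L(z)$ and $\delta=\|g(x)\|/r$. Then $z^+=z+(d,\Delta u,\Delta v)$, where

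$$\mathcal Hd-\nabla c(x)\Delta u+\nabla g(x)\Delta v=-\nabla_x\mathcal L(z),\tag{1.1a}$$

$$u_i\big(c_i(x)+\nabla c_i(x)^\top d\big)+c_i(x)\Delta u_i=\mu^+,\quad i\in\mathcal I,\tag{1.1b}$$

$$g(x)+\nabla g(x)^\top d=\delta\,\Delta v.\tag{1.1c}$$

If $g(x)=0$ and the system is singular, we take the solution with the least $\|\Delta v\|$.

The analysis in [3] assumes the linear independence constraint qualification (LICQ). The authors report that the term $\delta\,\Delta v$ also seems to help when the constraint Jacobian is singular. We ask for which degenerate problems it does.

Equation (1.1c) has the form used in stabilized SQP, but that theory does not answer the question. The results of Wright [15], Hager [7], Fernández and Solodov [5] and Izmailov and Solodov [8] use a regularization parameter that is at least a multiple of the distance from $x$ to the solution. The constraint violation can be arbitrarily smaller than this distance.

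Let $z^*=(x^*,u^*,v^*)$ be a KKT point, with active set $\mathcal B$ and inactive set $\mathcal D=\mathcal I\setminus\mathcal B$. Put

$$A=\nabla c_{\mathcal B}(x^*)^\top,\qquad J=\nabla g(x^*)^\top,\qquad G=\begin{bmatrix}-A\\ J\end{bmatrix},\qquad \mathcal H^*=\nabla^2_{xx}\mathcal L(z^*).$$

**Assumption A.**

A1. The functions $f,c,g$ have Lipschitz second derivatives near $x^*$.

A2. The multiplier is noncritical: if $G\xi=0$ and $\mathcal H^*\xi\in\operatorname{range}G^\top$, then $\xi=0$.

A3. Strict complementarity holds: $c(x^*)+u^*>0$.

Given A3, condition A2 is weaker than second-order sufficiency. Assumption A contains no constraint qualification. Two further conditions will matter.

**(EB)** The equalities alone have an error bound: $\operatorname{dist}(x,g^{-1}(0))=\mathcal O(\|g(x)\|)$ near $x^*$.

**(NI)** There is no interior direction: no $\xi$ satisfies $A\xi>0$ and $J\xi=0$.

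Condition (EB) places no restriction on the inequalities. It holds if $g$ is absent, is affine or has a Jacobian of constant rank, and also for $g=(x_1,x_1x_2)$ at the origin. Condition (NI) is a *failure* of the Mangasarian–Fromovitz constraint qualification (MFCQ). It holds at every feasible point of a problem with complementarity constraints written as $a\ge0$, $b\ge0$, $-ab\ge0$.

Our results, all under Assumption A, are threefold. First, either (EB) or (NI) replaces the LICQ for well-centered starting points near $z^*$. Full steps then stay interior and converge with any prescribed order in $(1,2)$. Under (NI), the barrier keeps $\|g(x)\|$ proportional to $\mu$ and so supplies the regularization that is needed.

Second, the result has a converse. Suppose that (EB) fails and that the set of starting points is wide enough to contain an interior direction. If $g$ is analytic, or if no inequality is active, there are starting points tending to $z^*$ whose successors do not tend to $z^*$. For problems with only equalities, (EB) is therefore equivalent to local stability.

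Third, under (NI) the centering condition limits $r$. An example shows that this limit is real and can conflict with exactness of the penalty. We show that a separate, smaller parameter in (1.1) removes the conflict.

Earlier local analyses of interior-point methods without the LICQ include that of Vicente and Wright [13], who assume the MFCQ, and that of Yamashita and Yabe [17], who assume independent equality gradients and bounded multiplier iterates. The methods for complementarity constraints in [4, 10, 11] relax or penalize these constraints and assume a version of the LICQ adapted to them. Regularized interior-point methods such as [1] control the regularization through separate parameters. Haeser, Hinder and Ye [6] showed that reducing infeasibility at the same rate as $\mu$ keeps multipliers bounded.

Superlinear convergence without a constraint qualification is thus not new in itself. What is new, to our knowledge, is a necessary and sufficient condition for a regularization that may vanish away from the solution, and the stabilizing effect of (NI). We also obtain Q-superlinear convergence of the primal iterates. Wu, Wang and Hu [16] recently showed that ordinary stabilized SQP can lack this property even under the LICQ, and restored it by a multiplier correction.

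Throughout, $e=x-x^*$. Constants in $\mathcal O(\cdot)$ may depend on the problem, on $z^*$, on $r$ and on fixed parameters, but not on the iterate or on $\mu$. We write $a\asymp b$ if $a=\mathcal O(b)$ and $b=\mathcal O(a)$.

Section 2 analyzes one step. Section 3 proves the convergence theorem and its converse. Section 4 gives algorithmic consequences, and Section 5 gives two examples.

## 2. Local analysis of one step.

Assumption A holds throughout this section. Let $\omega(t)=t-1-\ln t$. We add the scaled constraint violation to the classical logarithmic proximity measure [12]:

$$\Psi_\mu(z)=\sum_{i\in\mathcal I}\omega\Big(\frac{c_i(x)u_i}{\mu}\Big)+\frac{r\|g(x)\|}{\mu}.$$

The iterates will lie in the sets

$$\mathcal N(\mu,\epsilon,\psi)=\{z:\ c(x)>0,\ u>0,\ \|\mathcal R_\mu(z)\|\le\epsilon,\ \Psi_\mu(z)\le\psi\},\qquad \psi<\infty.$$

The limiting form of $\Psi_\mu$ is the restriction of

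$$F(p,\gamma)=\sum_{i\in\mathcal B}\omega(p_i)+\|\gamma\|\qquad(F=\infty\text{ unless }p>0)$$

to the subspace $L=\{(U^*A\xi,\ rJ\xi):\xi\in\Re^n\}$, where $U^*=\operatorname{diag}(u^*_{\mathcal B})$. The sublevel sets of $F$ are compact. With $\inf\emptyset=\infty$, define

$$\psi_{\min}=\inf_L F,\qquad \psi_{\rm half}=\inf_{L\cap\{\min_i p_i\le 1/2\}}F,\qquad \psi_{\rm feas}=\inf_{L\cap\{\gamma=0\}}F.$$

These numbers have the following properties.

- We always have $\psi_{\rm half}\ge\omega(1/2)=\ln2-\frac12>0.19$.
- Condition (NI) is equivalent to $\psi_{\rm feas}=\infty$.
- If $\mathcal B=\emptyset$, then $\psi_{\min}=\psi_{\rm feas}=0$ and $\psi_{\rm half}=\infty$.
- If $F(U^*A\xi,rJ\xi)<\psi$, then the point given by $x=x^*+\mu\xi$, $u_{\mathcal B}=u^*_{\mathcal B}$, $u_i=\mu/c_i(x)$ for $i\in\mathcal D$, and $v=v^*$ lies in $\mathcal N(\mu,\mathcal O(\mu),\psi)$ for small $\mu$. So starting points exist whenever $\psi>\psi_{\min}$.

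By A2, the map $(s,a)\mapsto(\mathcal H^*s+a,Gs)$ is injective on $\Re^n\times\operatorname{range}G^\top$. Hence for all $s$ and $\pi$,

$$\|s\|+\|G^\top\pi\|=\mathcal O\big(\|\mathcal H^*s+G^\top\pi\|+\|Gs\|\big).\tag{2.1}$$

This yields the known primal-dual error bound at a noncritical multiplier (see [8]). We include the short proof.

**LEMMA 2.1.** *For $z$ near $z^*$ there is $\bar z=(x^*,\bar u,\bar v)$ with $\bar u_{\mathcal D}=0$, $\nabla_x\mathcal L(\bar z)=0$ and $\|z-\bar z\|=\mathcal O(\|\mathcal R_0(z)\|)$.*

*Proof.* Let $\varepsilon=\|\mathcal R_0(z)\|$ and $\pi=(u_{\mathcal B}-u^*_{\mathcal B},v-v^*)$. By A3, the vectors $c_{\mathcal B}(x)$, $u_{\mathcal D}$ and $g(x)$ are $\mathcal O(\varepsilon)$. Taylor's theorem shows that $Ge$ and $\mathcal H^*e+G^\top\pi$ are $\mathcal O(\varepsilon)+o(\|e\|)$ as $z\to z^*$. By (2.1), $e$ and $G^\top\pi$ are $\mathcal O(\varepsilon)$. We obtain $(\bar u_{\mathcal B},\bar v)$ by subtracting from $(u_{\mathcal B},v)$ the projection of $\pi$ onto $\operatorname{range}G$. ∎

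Applying one orthogonal transformation to both $g$ and $v$ changes neither the iteration nor the conditions above. We may therefore assume that $g=(g_1,g_2)$, where $J_1=\nabla g_1(x^*)^\top$ has full row rank and $\nabla g_2(x^*)=0$. Near $x^*$, the set $\mathcal S=\{x:g_1(x)=0\}$ is a manifold and $\operatorname{dist}(x,\mathcal S)=\mathcal O(\|g_1(x)\|)$.

The next lemma shows that under (EB) the Jacobian is within $\mathcal O(\|g(x)\|)$ of a matrix of the limiting rank.

**LEMMA 2.2.** *Condition (EB) holds if and only if $g_2$ vanishes on $\mathcal S$ near $x^*$. In that case, for each $x$ near $x^*$ there is a matrix $\Theta=\mathcal O(\|e\|)$ such that*

$$g_2(x)-\Theta g_1(x)=\mathcal O(\|g(x)\|^2),\qquad \nabla g_2(x)^\top-\Theta\nabla g_1(x)^\top=\mathcal O(\|g(x)\|).\tag{2.2}$$

*Proof.* If $g_2$ vanishes on $\mathcal S$, then (EB) is the error bound for $g_1$. Conversely, assume (EB), let $x\in\mathcal S$, and let $x'$ be a nearest zero of $g$. Since $\nabla g_2(x^*)=0$,

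$$\|g(x)\|=\|g_2(x)-g_2(x')\|=o(\|x-x'\|)=o(\|g(x)\|)\quad\text{as }x\to x^*.$$

So $g(x)=0$ when $x$ is close to $x^*$.

Now take any $x$ near $x^*$ and a nearest point $x'\in\mathcal S$. The matrix $\nabla g_2(x')^\top$ annihilates the tangent space of $\mathcal S$ at $x'$. It therefore equals $\Theta\nabla g_1(x')^\top$ with $\Theta=\mathcal O(\|x'-x^*\|)=\mathcal O(\|e\|)$. For this fixed $\Theta$, the function $g_2-\Theta g_1$ and its derivative vanish at $x'$. Since $\|x-x'\|=\mathcal O(\|g(x)\|)$, (2.2) follows. ∎

For the rest of this section we fix $\psi$ such that

$$\psi<\psi_{\rm half},\qquad\text{and either (EB) holds or }\psi<\psi_{\rm feas}.\tag{2.3}$$

For example, $\psi=1/6$ is allowed whenever (EB) or (NI) holds. Let $z\in\mathcal N(\mu,\epsilon,\psi)$ with $0<\mu\le\epsilon$, let $\mu^+>0$, and set

$$\theta=\frac{\mu^+}{\mu},\qquad \vartheta=\theta+\frac{\epsilon^2}{\mu^+},\qquad \varrho=\mu+\|e\|.$$

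We suppose that $\vartheta$ and $\|z-z^*\|$ are sufficiently small. Terms written $o(\cdot)$ refer to these two quantities tending to zero. The definitions give

$$\mu\le\epsilon\le\epsilon^2/\mu\le\theta\vartheta.\tag{2.4}$$

Lemma 2.1 gives $\|z-\bar z\|=\mathcal O(\epsilon)$ and $\varrho=\mathcal O(\epsilon)$. From $\Psi_\mu(z)\le\psi$ and A3,

$$c_i(x)\asymp\mu\ \ (i\in\mathcal B),\qquad u_i\asymp\mu\ \ (i\in\mathcal D),\qquad \delta=\mathcal O(\mu).\tag{2.5}$$

Put $U=\operatorname{diag}(u_{\mathcal B})$, $p=Uc_{\mathcal B}(x)/\mu$ and $\gamma=rg(x)/\mu$. We have $(-c_{\mathcal B}(x),g(x))=Ge+\mathcal O(\epsilon^2)$. Hence $\xi=G^\dagger Ge/\mu$ is bounded, where $G^\dagger$ is the pseudoinverse, and

$$(p,\gamma)=(UA\xi,\ rJ\xi)+\mathcal O(\vartheta).\tag{2.6}$$

Thus $(p,\gamma)$ is within $o(1)$ of $L$, and $F(p,\gamma)\le\psi$. If $\psi<\psi_{\rm feas}$, compactness shows that $\|\gamma\|$ is bounded away from zero. Therefore

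$$\psi<\psi_{\rm feas}\quad\Longrightarrow\quad\delta\asymp\mu.\tag{2.7}$$

We first bound the step. The inverse of the matrix in (1.1) need not be bounded, so we estimate the components separately.

**LEMMA 2.3.** *Under these hypotheses, (1.1) determines a unique $z^+$. With $s=x^+-x^*$,*

$$\|z^+-z\|=\mathcal O(\theta),\qquad s=\mathcal O(\theta\varrho),\qquad Gs=\mathcal O(\mu^+),\qquad G^\top(\Delta u_{\mathcal B},\Delta v)=\mathcal O(\epsilon).\tag{2.8}$$

*Proof.* We begin by replacing the second block of (1.1c) by an equation of the form

$$\Delta v_2=\Theta\Delta v_1+\Gamma d+b,\qquad \Theta=\mathcal O(\epsilon),\quad\Gamma=\mathcal O(\epsilon/\mu),\quad b=\mathcal O(\epsilon^2/\mu).\tag{2.9}$$

If $\psi<\psi_{\rm feas}$, divide that block by $\delta$ and take $\Theta=0$. The bounds follow from (2.7), $\nabla g_2(x)=\mathcal O(\epsilon)$ and $g_2(x)=\mathcal O(\epsilon^2)$.

If (EB) holds and $\delta>0$, subtract $\Theta$ times the first block from the second and divide by $\delta$. By (2.2), $\Gamma=\mathcal O(1)$ and $b=\mathcal O(\mu)$, which suffices by (2.4). In these two cases the new system is equivalent to (1.1).

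If (EB) holds and $\delta=0$, then $\nabla g_2(x)^\top=\Theta\nabla g_1(x)^\top$, so the second block is redundant. We take $\Gamma=0$ and $b=0$. Then (2.9) says that $\Delta v$ is orthogonal to $\ker\nabla g(x)$, which the least-norm solution must satisfy. Every solution of (1.1) can be brought to this form by shifting $\Delta v$ along that kernel.

In all cases it suffices to show that the new square system is nonsingular and to bound its solution. Use the unknowns $s=e+d$, $\lambda=u^+-\bar u$ and $y=v^+-\bar v$. By Taylor's theorem, (2.4) and (2.5), the system becomes

$$\mathcal Hs-\nabla c(x)\lambda+\nabla g(x)y=\mathcal O(\sigma\varrho),\tag{2.10a}$$

$$u_i\nabla c_i(x)^\top s+c_i(x)\lambda_i=\mathcal O(\sigma\mu),\quad i\in\mathcal I,\tag{2.10b}$$

$$\nabla g_1(x)^\top s-\delta y_1=\mathcal O(\sigma\mu),\tag{2.10c}$$

$$y_2-\Theta y_1-\Gamma s=\mathcal O(\sigma),\tag{2.10d}$$

with $\sigma=\theta$. Indeed, the right side of (2.10a) is $\mathcal He-\nabla_x\mathcal L(x,\bar u,\bar v)=\mathcal O(\epsilon\|e\|)$. The other three right sides are $\mu^++\mathcal O(\epsilon^2)$, $\mathcal O(\epsilon^2)$ and $\mathcal O(\epsilon^2/\mu)$. The homogeneous system is the case $\sigma=0$, and we treat both cases together.

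Let $\pi=(\lambda_{\mathcal B},y)$ and $Y=\|\pi\|+\sigma$. From (2.10b) and (2.10c),

$$\lambda_{\mathcal D}=\mathcal O(\mu\|s\|+\mu\sigma),\qquad Gs=\mathcal O(\epsilon\|s\|+\mu Y).\tag{2.11}$$

Then (2.10a) gives $\mathcal H^*s+G^\top\pi=o(\|s\|)+\mathcal O(\varrho Y)$. By (2.1),

$$\|s\|+\|G^\top\pi\|=\mathcal O(\varrho Y).\tag{2.12}$$

In particular $\pi^\top Gs=\mathcal O(\epsilon^2Y^2)$. On the other hand, (2.10b) and (2.10c) give

$$\pi^\top Gs=\sum_{i\in\mathcal B}\frac{c_i(x)}{u_i}\lambda_i^2+\delta\|y_1\|^2+\mathcal O\big(Y(\epsilon\|s\|+\sigma\mu)\big).$$

Dividing by $\mu$ and using (2.4), (2.5) and (2.12), we get

$$\|\lambda_{\mathcal B}\|^2=\mathcal O(\vartheta Y^2+\sigma Y).$$

Since $J_1^\top y_1=G^\top\pi+A^\top\lambda_{\mathcal B}$ and $J_1$ has full row rank, $y_1=\mathcal O(\epsilon Y+\|\lambda_{\mathcal B}\|)$. From (2.10d) and (2.12), $y_2=\mathcal O(\vartheta Y+\sigma)$. Together these yield $Y^2=\mathcal O(\vartheta Y^2+\sigma Y)$, and so $Y=\mathcal O(\sigma)$ for small $\vartheta$.

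For $\sigma=0$, this and (2.11)–(2.12) show that the system is nonsingular. For $\sigma=\theta$, the same estimates and $\|z-\bar z\|=\mathcal O(\epsilon)$ give (2.8). ∎

In contrast to the nondegenerate case, the step does not recenter the iterate, and $\Psi_{\mu^+}(z^+)$ need not be small. The next lemma shows that the measure is nevertheless almost monotone.

**LEMMA 2.4.** *Under the same hypotheses, $c(x^+)>0$, $u^+>0$, and*

$$\Psi_{\mu^+}(z^+)\le\Psi_\mu(z)+\mathcal O(\vartheta),\qquad \|\mathcal R_{\mu^+}(z^+)\|=\mathcal O(\theta\varrho).$$

*Proof.* By (2.8), the quantities $\alpha=U^{-1}\Delta u_{\mathcal B}/\theta$ and $\beta=\Delta v/(\theta r)$ are bounded. Define

$$q_i=1-p_i\alpha_i\ \ (i\in\mathcal B),\qquad \zeta=\|\gamma\|\beta.$$

Since $d=\mathcal O(\epsilon)$, equations (1.1b) and (1.1c) give

$$\frac{Uc_{\mathcal B}(x^+)}{\mu^+}=q+\mathcal O(\vartheta),\qquad \frac{rg(x^+)}{\mu^+}=\zeta+\mathcal O(\vartheta).\tag{2.13}$$

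The vector $\xi^+=G^\dagger Gs/\mu^+$ is bounded by (2.8). Expanding $c_{\mathcal B}$ and $g$ at $x^*$ in (2.13), we obtain

$$(q,\zeta)=(UA\xi^+,\ rJ\xi^+)+\mathcal O(\vartheta).\tag{2.14}$$

The last estimate in (2.8), together with (2.4), gives $-A^\top U\alpha+rJ^\top\beta=\mathcal O(\vartheta)$. Multiplying by $\xi^+-\xi$ and using (2.6) and (2.14) yields

$$\beta^\top(\zeta-\gamma)=\alpha^\top(q-p)+\mathcal O(\vartheta).\tag{2.15}$$

We now follow $F$ along the segment $(p(t),\gamma(t))=(1-t)(p,\gamma)+t(q,\zeta)$, $0\le t\le1$. For the norm term we use the inequality behind Weiszfeld's algorithm [14]:

$$\|\zeta\|-\|\gamma\|=\|\gamma\|(\|\beta\|-1)\le\|\gamma\|(\|\beta\|^2-\|\beta\|)\le\beta^\top(\zeta-\gamma).$$

By convexity and (2.15), for as long as $p(t)>0$,

$$\begin{aligned}F(p(t),\gamma(t))-F(p,\gamma)&\le\sum_{i\in\mathcal B}\big[\omega(p_i(t))-\omega(p_i)+t\alpha_i(q_i-p_i)\big]+\mathcal O(\vartheta)\\&=\sum_{i\in\mathcal B}\Big[\omega\Big(\frac{p_i(t)}{p_i}\Big)-\frac{t(q_i-p_i)^2}{p_i}\Big]+\mathcal O(\vartheta).\end{aligned}\tag{2.16}$$

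The equality uses $\alpha_i=(1-q_i)/p_i$. For $a,a'>0$ we have

$$\omega(a'/a)\le\frac{(a'-a)^2}{2a\min\{a,a'\}}.$$

So if $p_i\ge\frac12$ and $p_i(t)\ge\frac12$, the $i$th bracket in the last line of (2.16) is at most $(t^2-t)(q_i-p_i)^2/p_i\le0$.

Choose $\psi'\in(\psi,\psi_{\rm half})$. By compactness, every point sufficiently close to $L$ with $F\le\psi'$ has all its $p$-components greater than $\frac12$. The whole segment is within $o(1)$ of $L$, by (2.6) and (2.14). In particular, all $p_i>\frac12$. Suppose that there were a first $t\in(0,1]$ with $\min_ip_i(t)=\frac12$. Then (2.16) would give $F(p(t),\gamma(t))\le\psi+\mathcal O(\vartheta)\le\psi'$, a contradiction. Hence

$$q_i>\tfrac12\ \ (i\in\mathcal B),\qquad F(q,\zeta)\le F(p,\gamma)+\mathcal O(\vartheta).$$

For $i\in\mathcal B$ we have $u_i^+/u_i=1+\mathcal O(\theta)$. So (2.13) gives $c_i(x^+)>0$ and $c_i(x^+)u_i^+/\mu^+=q_i+\mathcal O(\vartheta)$. For $i\in\mathcal D$, (1.1b) gives $c_i(x)u_i^+=\mu^++\mathcal O(\mu\epsilon)$, and therefore $c_i(x^+)u_i^+/\mu^+=1+\mathcal O(\vartheta)$. This proves positivity and the bound on $\Psi_{\mu^+}(z^+)$.

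Finally, (1.1a) and A1 give $\nabla_x\mathcal L(z^+)=\mathcal O(\|d\|\,\|z^+-z\|)=\mathcal O(\varrho\theta)$. The other components of $\mathcal R_{\mu^+}(z^+)$ are $\mathcal O(\mu^+)$. ∎

## 3. Local analysis of the whole iteration.

Fix $\tau\in(0,1)$ and $\nu\in(0,(1-\tau)/2)$, and put $\kappa=\min\{\tau,1-\tau-2\nu\}>0$. We take one full step for each barrier parameter: $\mu_{k+1}=\mu_k^{1+\tau}$, and $z^{k+1}$ is obtained from $z^k$ by (1.1) with $\mu^+=\mu_{k+1}$.

**THEOREM 3.1.** *Suppose that Assumption A and (2.3) hold. Let $\mu_0$ be sufficiently small, and let $z^0\in\mathcal N(\mu_0,\mu_0^{1-\nu},\psi)$ be sufficiently close to $z^*$. Then:*

*(i) All steps are defined, $c(x^k)>0$, $u^k>0$, $\|\mathcal R_{\mu_k}(z^k)\|\le\mu_k^{1-\nu}$, and*

$$\Psi_{\mu_{k+1}}(z^{k+1})\le\Psi_{\mu_k}(z^k)+\mathcal O(\mu_k^\kappa).$$

*(ii) The iterates converge to a KKT point $z^\infty=(x^*,u^\infty,v^\infty)$, and $\|z^k-z^\infty\|=\mathcal O(\mu_k^\tau)$.*

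*(iii) If $\mathcal B\ne\emptyset$, then $\|x^{k+1}-x^*\|=\mathcal O(\|x^k-x^*\|^{1+\tau})$.*

*Proof.* Choose $\psi'>\psi$ that also satisfies (2.3). We apply Lemmas 2.3 and 2.4 at level $\psi'$ with $\epsilon=\mu_k^{1-\nu}$, so that $\theta=\mu_k^\tau$ and $\vartheta\le2\mu_k^\kappa$.

If the lemmas apply at $z^k$, then

$$\|\mathcal R_{\mu_{k+1}}(z^{k+1})\|=\mathcal O(\mu_k^{1+\tau-\nu})=\mathcal O(\mu_k^{\nu\tau})\,\mu_{k+1}^{1-\nu}\le\mu_{k+1}^{1-\nu}.$$

The step has length $\mathcal O(\mu_k^\tau)$, and $\Psi$ increases by at most $\mathcal O(\mu_k^\kappa)$. The sums of these bounds over all $k$ tend to zero with $\mu_0$. By induction, the iterates stay near $z^*$ and below level $\psi'$, so the lemmas apply at every iteration. This proves (i).

Summing the step lengths gives convergence at the rate in (ii). The limit is a KKT point by (i), and its primal part is $x^*$ by Lemma 2.1.

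If $\mathcal B\neq\emptyset$, then (2.5) gives $\mu_k=\mathcal O(\|x^k-x^*\|)$. Part (iii) now follows from the estimate $s=\mathcal O(\theta\varrho)$ in (2.8). ∎

We next show that the alternative in (2.3) cannot be dropped. The reason is that on $\mathcal S$ the function $g$ vanishes to order greater than one. A fast step then overshoots the linearized constraint by at least a fixed fraction of $\|g(x)\|$, and (1.1c) turns this overshoot into a multiplier step of order $r$ or more.

**THEOREM 3.2.** *Suppose that Assumption A holds, that (EB) fails and that $\psi>\psi_{\rm feas}$. Suppose also that $g$ is real analytic near $x^*$ or that $\mathcal B=\emptyset$. Then there are $\mu_j\to0$ and $z_j\to z^*$, with $z_j\in\mathcal N(\mu_j,\mathcal O(\mu_j),\psi)$, that have the following property. Along no subsequence does (1.1) at $z_j$, with $\mu_j^+=o(\mu_j)$, have solutions $z_j^+\to z^*$.*

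*Proof.* Let $T=\ker J$. Near $x^*$, write $\mathcal S=\{x^*+t+\phi(t):t\in T\}$, where $\phi(t)\in T^\perp$, $\phi(0)=0$ and $\phi'(0)=0$. Put

$$\chi(t)=g_2(x^*+t+\phi(t)).$$

Then $\chi(t)=\mathcal O(\|t\|^2)$, and by Lemma 2.2 $\chi$ is not identically zero in any neighborhood of $0$. We construct $t_j\in T$ with $\|t_j\|\asymp\mu_j$ and $\chi(t_j)\ne0$ such that

$$\limsup_{j\to\infty}\frac{\chi(t_j)^\top\chi'(t_j)h_j}{\|\chi(t_j)\|^2}\le-\frac32\qquad\text{whenever } h_j=-t_j+o(\mu_j),\ h_j\in T.\tag{3.1}$$

If $g$ is analytic, so is $\chi$. Let $\chi_l$, with $l\ge2$, be its lowest nonzero homogeneous term. The set $\{\xi\in T:F(U^*A\xi,0)<\psi\}$ is nonempty and open in $T$, so it contains a $\xi$ with $\chi_l(\xi)\ne0$. Take $t_j=\mu_j\xi$ with any $\mu_j\downarrow0$. By Euler's identity, the quotient in (3.1) tends to $-l$.

If $\mathcal B=\emptyset$, let $t_j$ maximize $\|\chi(t)\|/\|t\|^{3/2}$ over $0<\|t\|\le1/j$, and put $\mu_j=\|t_j\|$. The maximum is attained and positive, because the ratio tends to zero at the origin. The optimality condition says that the gradient of $\ln\|\chi\|$ at $t_j$ is $l_jt_j/\|t_j\|^2$ for some $l_j\ge\frac32$. The quotient in (3.1) is therefore $-l_j(1+o(1))$.

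In both cases define $z_j$ by

$$x_j=x^*+t_j+\phi(t_j),\qquad u_{j,\mathcal B}=u^*_{\mathcal B},\qquad u_{j,i}=\mu_j/c_i(x_j)\ \ (i\in\mathcal D),\qquad v_j=v^*.$$

Since $g(x_j)=\mathcal O(\mu_j^2)$, we have $z_j\in\mathcal N(\mu_j,\mathcal O(\mu_j),\psi)$ for large $j$.

Suppose that $z_j^+\to z^*$ along a subsequence, and drop the index. Put $s=x^+-x^*$ and $\pi=(\Delta u_{\mathcal B},\Delta v)$, so that $\pi\to0$. Equations (1.1b) and (1.1c) give $u^+_{\mathcal D}=o(\mu)$ and $Gs=o(\mu+\|s\|)$. Equation (1.1a) then gives $\mathcal H^*s+G^\top\pi=o(\mu+\|s\|)$. By (2.1), $s=o(\mu)$. The projection $h$ of $d$ onto $T$ is therefore $-t+o(\mu)$.

Write $d=h+\phi'(t)h+d_\perp$ with $d_\perp\in T^\perp$. Since $g_1(x)=0$ and $h+\phi'(t)h$ is tangent to $\mathcal S$ at $x$, the first block of (1.1c) reads $\nabla g_1(x)^\top d_\perp=\delta\Delta v_1$. Hence $d_\perp=o(\delta)$, where $\delta=\|\chi(t)\|/r$. The second block now reads

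$$\chi(t)+\chi'(t)h+o(\delta)=\delta\,\Delta v_2.$$

Multiply by $\chi(t)^\top/\|\chi(t)\|^2$. The right side tends to zero, while by (3.1) the left side has upper limit at most $-\frac12$. This is a contradiction. ∎

For analytic $g$ and any level $\psi<\psi_{\rm half}$ other than $\psi_{\rm feas}$, the conclusion of Theorem 3.1 therefore holds if and only if (EB) holds or $\psi<\psi_{\rm feas}$. Without inequalities, neither analyticity nor centering is needed.

**THEOREM 3.3.** *Suppose that $m=0$, that A1 and A2 hold, and that $r>0$ is arbitrary. The following are equivalent.*

*(i) Condition (EB) holds.*

*(ii) The step (1.1) is defined for all $z$ near $z^*$, and $z^+\to z^*$ as $z\to z^*$.*

*When they hold, the iterates from every $z^0$ near $z^*$ converge Q-quadratically to a KKT point $(x^*,v^\infty)$, and*

$$\|x^{k+1}-x^*\|=\mathcal O\big(\|\mathcal R_0(z^k)\|\,\|x^k-x^*\|\big).$$

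*Proof.* Theorem 3.2 shows that (ii) implies (i).

Assume (i). The step does not depend on $\mu^+$, so we may choose the parameters in Section 2 freely. If $\mathcal R_0(z)\ne0$, take $\mu=\epsilon=\|\mathcal R_0(z)\|$, $\psi=r$ and $\mu^+=K\mu^2$. For a large fixed $K$ and $z$ near $z^*$, the quantity $\vartheta=K\mu+1/K$ is as small as required. Lemmas 2.3 and 2.4 give

$$\|z^+-z\|=\mathcal O(\|\mathcal R_0(z)\|),\qquad\|\mathcal R_0(z^+)\|=\mathcal O(\|\mathcal R_0(z)\|^2).\tag{3.2}$$

If $\mathcal R_0(z)=0$, then $x=x^*$ by Lemma 2.1, and the step is zero by A2 and the least-norm convention. This proves (ii).

By (3.2), the iterates stay near $z^*$ and converge to a KKT point $z^\infty$ with $\|z^k-z^\infty\|=\mathcal O(\|\mathcal R_0(z^k)\|)$. The reverse estimate holds because $\mathcal R_0$ is Lipschitz. So the convergence is Q-quadratic, and $x^\infty=x^*$ by Lemma 2.1.

Finally, $\delta=\mathcal O(\|e\|)$, so (1.1c) and (3.2) give $Js=o(\|s\|)+\mathcal O(\mu\|e\|)$. The right side of (2.10a) is $\mathcal O(\mu\|e\|)$ and $y=\mathcal O(\mu)$, so the same bound holds for $\mathcal H^*s+J^\top y$. By (2.1), $s=\mathcal O(\mu\|e\|)$. ∎

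## 4. Algorithm and consequences.

### 4.1. Removing the constraint qualification.

The infeasible method of [2, 3] applies (1.1) to the slack form of (P):

$$\text{(SP)}\qquad\text{minimize } f(x)\quad\text{subject to}\quad w\ge0,\quad w-c(x)=0,\quad g(x)=0.$$

The equalities of (SP) satisfy (EB) whenever $g$ does. In particular, they do so for every problem (P) that has only inequalities. For general problems, (NI) can be enforced by making the problem more degenerate.

**COROLLARY 4.1.** *Suppose that Assumption A holds for (P). Append the vacuous inequality $0\ge0$, give it the multiplier $1$, and pass to the slack form. At the corresponding KKT point, Assumption A and (NI) hold, and*

$$\psi_{\min}\le r\Big(1+\sum_{i\in\mathcal B}(u_i^*)^{-2}\Big)^{1/2}.$$

*If the right side is less than $\ln2-\frac12$, then Theorem 3.1 applies with a nonempty set of starting points, without any constraint qualification.*

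*Proof.* In the slack form, the multipliers of $w\ge0$ and of $w-c(x)=0$ both equal $u^*$. The null space of the active gradients is $\{(\xi,\nabla c(x^*)^\top\xi):G\xi=0\}$, and the Hessian acts on it through $\mathcal H^*$. Hence Assumption A is inherited.

The new slack $w_0$ is subject to both $w_0\ge0$ and $w_0=0$, so (NI) holds. To bound $\psi_{\min}$, use the direction whose component along each active slack is the reciprocal of its multiplier, and whose other components vanish. It has $p=\mathbf 1$, and $\|\gamma\|$ equals the stated bound. ∎

### 4.2. An outer algorithm.

Under (NI), the barrier problems may have no feasible point, and it is not obvious that an inner method can reach the sets $\mathcal N$. We show that stationary points of the merit function do lie in them, provided that (1.1) and $\Psi_\mu$ use a parameter $r$ sufficiently smaller than the penalty parameter $\bar r$.

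A stationary point $x$ of $\Phi_{\mu,\bar r}$ has multipliers satisfying

$$\nabla_x\mathcal L(z)=0,\qquad C(x)u=\mu\mathbf 1,\qquad v^\top g(x)=\bar r\|g(x)\|.\tag{4.1}$$

**PROPOSITION 4.2.** *Suppose that Assumption A holds and that $x^*$ has some KKT multiplier $(\hat u,\hat v)$ with $\|\hat v\|<\bar r$. Let $z_j\to z^*$ satisfy $c(x_j)>0$ and (4.1), with $\mu=\mu_j\downarrow0$. Then $\|\mathcal R_{\mu_j}(z_j)\|=\mathcal O(\mu_j)$ and*

$$\limsup_{j\to\infty}\Psi_{\mu_j}(z_j)\le\frac{r\,|\mathcal B|}{\bar r-\|\hat v\|}.$$

*Proof.* Drop the index, and put $\varepsilon=\mu+\|g(x)\|$ and $\pi=(u_{\mathcal B}-\hat u_{\mathcal B},v-\hat v)$. Lemma 2.1 gives $e=\mathcal O(\varepsilon)$. Since $\nabla_x\mathcal L(z)=0$ and $u_{\mathcal D}=\mathcal O(\mu)$, we also have $G^\top\pi=\mathcal O(\varepsilon)$. As $\pi$ is bounded,

$$\pi^\top(-c_{\mathcal B}(x),g(x))=\pi^\top Ge+\mathcal O(\varepsilon^2)=\mathcal O(\varepsilon^2).$$

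By (4.1) and $\hat u\ge0$, the left side is at least $(\bar r-\|\hat v\|)\|g(x)\|-|\mathcal B|\mu$. Hence

$$\|g(x)\|\le\frac{(|\mathcal B|+o(1))\,\mu}{\bar r-\|\hat v\|}.$$

Both claims follow, since $\|\mathcal R_\mu(z)\|=\|g(x)\|$ and $\Psi_\mu(z)=r\|g(x)\|/\mu$. ∎

For instance, suppose that $m\geq1$ and $\bar r\ge\eta\|\hat v\|$ with $\eta>1$. The choice $r=(1-1/\eta)\bar r/(7m)$ makes the upper limit at most $\frac17$. Such points eventually pass the test in the following scheme, which is modeled on Steps 2–4 of the algorithm in [3].

**Algorithm 4.1.** Fix $r>0$, $\mu_0\in(0,1)$, and $\tau,\nu$ as in Section 3. Put

$$\mu_{j+1}=\mu_j^{1+\tau},\qquad \psi^j=\frac16-\frac1{42(j+2)},\qquad \mathcal N_j=\mathcal N(\mu_j,\mu_j^{1-\nu},\psi^j).$$

Given $z^j\in\mathcal N_j$:

*Step 1.* Compute $z^+$ from (1.1) at $z^j$ with $\mu^+=\mu_{j+1}$, if it is defined.

*Step 2.* If $z^+\in\mathcal N_{j+1}$, set $z^{j+1}=z^+$. Otherwise, use any inner method to find $z^{j+1}\in\mathcal N_{j+1}$.

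The next result is the counterpart of [3, Theorem 4.8] without the LICQ. As in that theorem, the success of the inner method is a hypothesis.

**THEOREM 4.3.** *Suppose that Algorithm 4.1 generates an infinite sequence with a limit point $z^*$ at which Assumption A and either (EB) or (NI) hold. Then the inner method is called only finitely often, $z^j\to z^*$, and the rates in Theorem 3.1(ii) and (iii) hold.*

*Proof.* Condition (2.3) holds with $\psi=\frac16$. Apply Theorem 3.1 from an iterate with large index that is close to $z^*$. For all large $j$, the increase $\mathcal O(\mu_j^\kappa)$ in $\Psi$ is less than

$$\psi^{j+1}-\psi^j=\frac1{42(j+2)(j+3)}.$$

By induction, every later trial point is accepted. The sequence therefore converges, and its limit must be $z^*$. ∎

## 5. Examples and conclusion.

Our first example shows that the instability in Theorem 3.2 can destroy fast convergence altogether.

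**Example 1.**

$$\text{minimize } \tfrac12x^2\quad\text{subject to}\quad \tfrac12x^2=0.$$

Assumption A holds at $(x^*,v^*)=(0,0)$, and (EB) fails. With $a=1+v>0$ and $x\ne0$, the step (1.1) gives

$$x^+=\frac{r}{a+2r}\,x,\qquad a^+=\frac{a+r}{a+2r}\,a.$$

For every $r>0$ and every such starting point, $a$ decreases to zero and $x^+/x\to\frac12$. The multiplier is attracted to the critical value $-1$, as happens with the unregularized Newton method [9].

Now add a variable $w_0$ and the constraints $w_0\ge0$ and $w_0=0$, with multiplier $1$. By Corollary 4.1, for $r<0.19$ the same step converges superlinearly from well-centered points near the new KKT point.

Our second example shows that the constant $\frac12$ in the definition of $\psi_{\rm half}$ cannot be lowered.

**Example 2.**

$$\text{minimize } 0\quad\text{subject to}\quad x_1+x_2=0,\quad x_1\ge0,\quad x_2\ge0.$$

Assumption A, (EB) and (NI) hold at $x^*=0$ with any $u_1^*=u_2^*=v^*>0$. On $L$ we have

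$$F=\sum_{i=1}^2\Big(\omega(p_i)+\frac{r}{v^*}\,p_i\Big),$$

which is minimized at $p_1=p_2=v^*/(v^*+r)$. So Theorem 3.1 applies with a nonempty set of starting points if $r<v^*$.

From an interior point with $u_1=u_2=v$, the step preserves these equalities and satisfies

$$vx_i^++x_i\Delta v=\mu^+,\qquad x_1^++x_2^+=\frac{(x_1+x_2)\Delta v}{r}.$$

It follows that $\Delta v>0$ and, for every $\mu^+>0$,

$$\frac{x_1^+-x_2^+}{x_1^++x_2^+}=-\frac rv\cdot\frac{x_1-x_2}{x_1+x_2}.$$

At interior points this ratio lies in $(-1,1)$. Thus if $x_1\ne x_2$ initially, no infinite run of full steps can remain interior while $\sup_kv^k<r$.

If $\frac12$ could be replaced by a smaller constant, Theorem 3.1 would produce such a run for some $r>v^*$. The constant is therefore sharp. The example also shows that fast convergence can be incompatible with the usual exactness requirement $r\ge\eta\|v\|$, $\eta>1$, whatever barrier parameters are used. This is the reason for separating $r$ from $\bar r$ in Section 4.

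In conclusion, near a strictly complementary, noncritical KKT point, the constraint violation stabilizes well-centered interior-point steps for one of two reasons. Under (EB), it bounds the distance of the equality Jacobian from its limiting rank. Under (NI), the barrier prevents it from becoming small. For analytic equalities, Theorem 3.2 shows that the step is unstable when (EB) fails and the set of starting points contains an interior direction. These results are local. We have not proved that a particular inner method reaches the centered region from a remote starting point, and we do not know whether analyticity can be dropped from Theorem 3.2 when some inequality is active.
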